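# On the exact convergence rate of the relaxed greedy randomized Kaczmarz methods with momentum for matrix equation $AXB=C$ with a wide Gaussian factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak's and Nesterov's momentums speed up the relaxed greedy randomized Kaczmarz method for $AXB=C$ in experiments, but the published bounds for constant parameters get worse when momentum is added. We determine the exact rate in a random model. The matrix $A$ is fixed and arbitrary, and the solution is Gaussian. The columns of $B\in\mathbb R^{n\times p}$ are independent Gaussian vectors whose covariance has a fixed finite spectrum, with $n\to\infty$ and $\log n\ll\log p\le n^{1/5}$. We use residual-weighted sampling, a relaxation parameter $0<\theta<1$, a momentum parameter $0\le\beta<1$ and a step-size $0<\alpha<2(1-\beta)$, all fixed. Down to any fixed tolerance, the relative squared error is then $\exp(-2\theta\nu k\log p/n)$ up to constant factors. The exponent $\nu$ is given by a log-determinant program, whose dual solution describes how the method uses the rows of $A$. It is the same for both momentums and depends on $(\alpha,\beta)$ only through $\omega=\alpha/(1-\beta)$. In this model and parameter range, suitable momentum is strictly faster unless reweighting the rows of $A$ makes the problem perfectly conditioned. The speed-up tends to $\omega$ as the conditioning deteriorates, and its supremum is exactly $2$.

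## 1. Introduction

We study the iterative solution of a consistent linear matrix equation
$$AXB=C,\tag{1.1}$$
where $A\in\mathbb R^{m\times r}$, $B\in\mathbb R^{n\times p}$ and $C\in\mathbb R^{m\times p}$ are given and $X\in\mathbb R^{r\times n}$ is unknown. Such equations arise, for example, in tensor product surface fitting.

The randomized Kaczmarz method [11] projects the iterate onto one randomly chosen equation at a time. Bai and Wu [2, 3] restricted the choice to equations with large residuals. Wu, Liu and Zuo [15] carried this rule over to (1.1) and obtained the matrix equation relaxed greedy randomized Kaczmarz (ME-RGRK) method. Wu, Zhou and Tian [16] then added the momentums of Polyak [10] and Nesterov [8], with a step-size $\alpha$ and a momentum parameter $\beta$. In their experiments the resulting PmRGRK and NmRGRK methods need markedly fewer iterations.

The published analyses do not explain this gain. They reduce to a three-term recurrence for the squared error, which contracts only when $\beta=O(\widetilde\rho)$, where
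$$\widetilde\rho=\frac{\sigma_{\min}^2(A)\,\sigma_{\min}^2(B)}{\|A\|_F^2\|B\|_F^2}.$$
The resulting factor is worse than the one for $\beta=0$. Su, Han, Zeng and Xie [12, Remark 3.5] point out the same gap for linear systems and describe closing it as a challenge. To prove that one method is faster than another, one needs bounds from both sides.

In this work, we obtain matching bounds when $A$ is arbitrary but fixed, $B$ is a very wide Gaussian matrix, and the solution is Gaussian (Assumption 2.1). The parameters are fixed, with $0<\theta<1$, $0\le\beta<1$ and $0<\omega<2$, where $\omega=\alpha/(1-\beta)$. Under these hypotheses we prove the following.

1. Both methods reduce the squared error with exponent $2\theta\nu(\omega)\log p/n$ per step. The number $\nu(\omega)$ is determined by the convex program (2.3).
2. The greedy rule finds an optimal experimental design on the rows of $A$. This design moves from E-optimality to D-optimality as $\omega$ goes from $0$ to $2$.
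3. Momentum is strictly faster on an explicit interval of $\omega$, except for problems that can be perfectly conditioned. The speed-up is always below $2$, and this constant is sharp.

The closest earlier results concern non-greedy sampling. Paquette and Paquette [9] derived the high-dimensional dynamics of stochastic heavy ball with uniform sampling, and showed that fixed momentum only rescales the step-size. That is the idea behind $\omega$. Agaskar, Wang and Lu [1] computed the exact mean squared error of randomized Kaczmarz. Dai, Soltanalian and Pelckmans [6] proposed precomputed E- and D-optimal sampling probabilities. For the greedy rule, Haddock and Needell [7] studied a logarithmic gain on Gaussian systems. The difficulty here is that the sampling law depends on the error. The limiting dynamics is therefore nonlinear and discontinuous, and the threshold depends on the largest of all residuals.

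The paper is organized as follows. Section 2 describes the methods, the model and the function $\nu$. Section 3 contains the convergence analysis. Section 4 gives two examples, and Section 5 concludes.

*Notation.* We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the 2-norm and the Frobenius norm. The rows of $A$ are $a_i^T$, the columns of $B$ are $b_j$, and $u_i=a_i/\|a_i\|$. The probability simplex in $\mathbb R^m$ is $\mathcal P$, and the standard Gaussian measure on $\mathbb R^n$ is $\mathcal N$. The letters $c$ and $K$ denote positive constants that may change from line to line. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

## 2. The momentum variants of ME-RGRK and their rate function

### 2.1. The PmRGRK and NmRGRK methods

Algorithm 1 states the two methods of [16]. The probabilities on $\Delta_k$ are left free there, and we use the standard ones of [2, 3]. The choice $(\alpha,\beta)=(1,0)$ gives ME-RGRK.

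> **Algorithm 1.** Start from $X^{(-1)}=X^{(0)}=Y^{(0)}=0$. For $k=0,1,\dots$:
>
> 1. Compute $R^{(k)}=C-AX^{(k)}B$, the losses $W^{(k)}_{i,j}=|R^{(k)}_{i,j}|^2/(\|a_i\|^2\|b_j\|^2)$, and the threshold
> $$\Theta_k=\theta\max_{i,j}W^{(k)}_{i,j}+(1-\theta)\frac{\|R^{(k)}\|_F^2}{\|A\|_F^2\|B\|_F^2}.$$
> 2. Draw $(i_k,j_k)$ from $\Delta_k=\{(i,j):W_{i,j}^{(k)}\ge\Theta_k\}$ with probability proportional to $|R^{(k)}_{i,j}|^2$.
> 3. Put $D^{(k)}=R^{(k)}_{i_k,j_k}\,a_{i_k}b_{j_k}^T/(\|a_{i_k}\|^2\|b_{j_k}\|^2)$.
> 4. For PmRGRK, set $X^{(k+1)}=X^{(k)}+\alpha D^{(k)}+\beta(X^{(k)}-X^{(k-1)})$.
>
>    For NmRGRK, set $Y^{(k+1)}=X^{(k)}+\alpha D^{(k)}$ and $X^{(k+1)}=Y^{(k+1)}+\beta(Y^{(k+1)}-Y^{(k)})$.

Let $X^*$ be the solution and $E_k=X^{(k)}-X^*$. Put $\varsigma=1$ for PmRGRK and $\varsigma=\beta$ for NmRGRK. By induction, $X^{(k)}=\omega\sum_{s<k}(1-\varsigma\beta^{k-s})D^{(s)}$. Hence
$$E_k=Z_k-\varsigma\sum_{s<k}\beta^{k-s}(Z_{s+1}-Z_s),\qquad Z_k:=-X^*+\omega\sum_{s<k}D^{(s)}.\tag{2.1}$$

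### 2.2. The random model

**Assumption 2.1.**

- (a) The matrix $A\in\mathbb R^{m\times r}$ is fixed, with rank $r$ and no zero row.
- (b) The columns of $B$ are $b_j=\Sigma^{1/2}g_j$, with independent $g_j\sim\mathcal N$ and $\Sigma=\operatorname{diag}(\mu_1I_{n_1},\dots,\mu_qI_{n_q})$. Here $n_l=\pi_ln$, and $q$, $\mu_l>0$, $\pi_l>0$ are fixed, with $\sum_l\pi_l=\sum_l\pi_l\mu_l=1$.
- (c) $C=AX^*B$, where $X^*$ has independent standard Gaussian entries and is independent of $B$.
- (d) $n\to\infty$, $\log p/\log n\to\infty$ and $\log p\le n^{1/5}$.
- (e) The parameters $0<\theta<1$, $0\le\beta<1$ and $0<\alpha<2(1-\beta)$ are fixed.

We call $A$ and $(\mu_l,\pi_l)_{l\in[q]}$ *the data*.

**Remark 2.1.** Algorithm 1 is invariant under orthogonal changes of coordinates and under scaling of $B$. So it is no restriction that $\Sigma$ is diagonal and normalized. If $A$ has rank $r$ but more than $r$ columns, we restrict to its row space, and the results describe convergence to $A^\dagger CB^\dagger$.

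### 2.3. The rate function

For a block diagonal matrix $M=\operatorname{diag}(M_1,\dots,M_q)$ with $r\times r$ blocks, define the weighted trace $\langle M\rangle=\sum_l\pi_l\operatorname{Tr}M_l$. Let $\mathcal S$ be the space of symmetric matrices of this form. For $x\in\mathcal P$ and $S\in\mathcal S$, put
$$P_i=\operatorname{diag}(\mu_1u_iu_i^T,\dots,\mu_qu_iu_i^T),\qquad H(x)=\sum_ix_iP_i,\qquad \phi(S)=\max_i\langle P_iS\rangle .$$
Then $\langle I\rangle=r$ and $\langle P_i\rangle=1$. We measure the conditioning by
$$\rho_*=\max_{x\in\mathcal P}\lambda_{\min}(H(x)),\qquad \chi=r\rho_*\in(0,1].$$
Thus $\chi=1$ exactly when $\Sigma=I$ and $\sum_ix_iu_iu_i^T=I/r$ for some $x\in\mathcal P$. The definitions give
$$\rho_*\langle U\rangle\le\phi(U)\qquad\text{for all }U\in\mathcal S,\ U\succeq0.\tag{2.2}$$

For $0<\omega<2$ let $\gamma=(2-\omega)/\omega$. Consider the following determinant maximization problem, of the type studied in [13]:
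$$\text{maximize }\ \Psi(U)=\langle U+\log U\rangle\quad\text{subject to}\quad U\in\mathcal S,\ \ U\succ0,\ \ \phi(U)\le\gamma.\tag{2.3}$$

**Proposition 2.1.** *Problem (2.3) has a unique solution $U_\gamma$. With $\lambda=\lambda(\gamma)=\gamma/(r+\langle U_\gamma\rangle)$, there is $x^*\in\mathcal P$ such that*
$$H(x^*)=\lambda(I+U_\gamma^{-1}),\qquad\langle H(x^*)U_\gamma\rangle=\gamma.\tag{2.4}$$
*The vector $x^*$ maximizes $\langle\log(H(x)-\lambda I)\rangle$ over $\{x\in\mathcal P:H(x)\succ\lambda I\}$.*

*Proof.* The feasible set is convex, and it is bounded by (2.2). On this set $\Psi$ is strictly concave and tends to $-\infty$ at singular matrices. So there is a unique maximizer.

The constraints $\langle P_iU\rangle\le\gamma$ are linear. The optimality conditions therefore give $I+U_\gamma^{-1}=\sum_iy_iP_i$, with $y\ge0$ supported on the active constraints. Multiplying by $U_\gamma$ and taking traces yields $\sum_iy_i=1/\lambda$. Then $x^*=\lambda y$ satisfies (2.4).

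The function $x\mapsto\langle\log(H(x)-\lambda I)\rangle$ is concave. Its $i$th partial derivative at $x^*$ is $\langle P_iU_\gamma\rangle/\lambda$, which is largest on the support of $x^*$. This proves the last assertion. ∎

We define the **rate function**
$$\nu(\omega)=2\omega\lambda(\gamma)=\frac{2(2-\omega)}{r+\langle U_\gamma\rangle}.\tag{2.5}$$

**Proposition 2.2.** *For $0<\gamma<\gamma'$,*
$$\frac1{\rho_*}<\frac1{\lambda(\gamma)}\le\frac1{\rho_*}+\frac r\gamma,\tag{2.6}$$
$$0\le\frac1{\lambda(\gamma)}-\frac1{\lambda(\gamma')}\le r\Big(\frac1\gamma-\frac1{\gamma'}\Big).\tag{2.7}$$

*Proof.* By (2.4) we have $H(x^*)\succ\lambda I$, so $\lambda<\rho_*$. By (2.2) we have $\langle U_\gamma\rangle\le\gamma/\rho_*$. This gives (2.6).

Put $V=U_\gamma/\gamma$, $V'=U_{\gamma'}/\gamma'$ and $d=\langle V'\rangle-\langle V\rangle$. Then $1/\lambda(\gamma)=\langle V\rangle+r/\gamma$. Inserting (2.4) into $\langle H(x^*)V'\rangle\le1$, and then exchanging the roles of $\gamma$ and $\gamma'$, we get
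$$\langle V^{-1}V'\rangle\le r-\gamma d,\qquad\langle V'^{-1}V\rangle\le r+\gamma'd .$$
The left-hand sides are positive, and their product is at least $r^2$ by the Cauchy–Schwarz inequality. Hence $d\,[\,r(\gamma'-\gamma)-\gamma\gamma'd\,]\ge0$. This means $0\le d\le r(1/\gamma-1/\gamma')$, which is equivalent to (2.7). ∎

**Remark 2.2.** As $\omega\to0$, (2.6) gives $\lambda_{\min}(H(x^*))\to\rho_*$, so the design $x^*$ becomes E-optimal. As $\omega\to2$, we have $\lambda\to0$ and
$$\max_i\langle P_i(H(x^*)-\lambda I)^{-1}\rangle=\gamma/\lambda\to r.$$
In the limit this is the Kiefer–Wolfowitz condition for D-optimality.

## 3. Convergence analysis

We need two lemmas. The first is the relative deviation inequality of Vapnik and Chervonenkis.

**Lemma 3.1** (see [5, Theorem 5.1]). *Let $\mathcal N_p$ be the empirical measure of $p$ independent samples from $\mathcal N$. Let $\mathcal F$ be a suitably measurable class of sets that cuts at most $s$ different subsets out of any $2p$ points, and put $\epsilon_0=\log(8s/\delta)/p$. With probability at least $1-\delta$,*
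$$|\mathcal N_p(F)-\mathcal N(F)|\le K\big(\sqrt{\epsilon_0\,\mathcal N(F)}+\epsilon_0\big)\qquad\text{for all }F\in\mathcal F,$$
*where $K$ is an absolute constant.*

The second lemma treats the equation that governs the error covariance in the limit:
$$S'=-\omega(HS+SH)+\omega^2\phi(S)H,\qquad\langle HS\rangle=\phi(S),\qquad S(0)=I,\tag{3.1}$$
where $H=H(x(t))$. A solution on $[0,t_1]$ consists of a Lipschitz function $S(t)\in\mathcal S$ and a measurable function $x(t)\in\mathcal P$ that satisfy (3.1) almost everywhere. The middle condition is the greedy rule: $x(t)$ is supported on the rows that maximize $\langle P_iS\rangle$.

**Lemma 3.2.** *Let $0<\omega<2$. There are $c,K>0$, depending only on the data and $\omega$, such that every solution of (3.1) on any interval $[0,t_1]$ satisfies, with $\tau=\omega\phi(S)/2$,*
$$(1+c)\tau I\preceq S\preceq K\tau I,\qquad|\log\tau+\nu(\omega)t|\le K,\qquad\Big\|\int_0^tH\,ds-tH(x^*)\Big\|\le K .$$

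*Proof.* Put $U=S/\tau-I$, so that $U(0)=\gamma I$. We first work on the largest initial interval on which $\tau>0$ and $U\succ0$. There $\phi(U)=\langle HU\rangle=\gamma$, so $U$ is feasible for (2.3). Equation (3.1) becomes
$$S'=-\omega\tau(HU+UH).\tag{3.2}$$

At almost every $t$, each function $\langle P_iS\rangle$ that attains the maximum has the same derivative as $\phi(S)$. Hence $\phi(S)'=\langle HS'\rangle$. With $w=-\tau'/\tau$, this gives
$$w=\omega^2\langle HUH\rangle,\qquad U'=w(I+U)-\omega(HU+UH),\qquad\langle HU'\rangle=0 .$$
By (2.2), $U\preceq KI$. Since also $\gamma^2=\langle HU\rangle^2\le\langle HUH\rangle\langle U\rangle$, we have $c\le w\le K$.

Let $G=I+U^{-1}-(2\omega/w)H$. Then $U'=\frac w2(GU+UG)$, and
$$\Psi(U)'=\langle(I+U^{-1})U'\rangle=\langle GU'\rangle=w\langle GUG\rangle\ge0.\tag{3.3}$$
Thus $\Psi(U)\ge\Psi(\gamma I)$, which together with $U\preceq KI$ gives $U\succeq cI$. Also $\tau\ge\tau(0)e^{-Kt}$. So the initial interval is all of $[0,t_1]$, and the first assertion holds.

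Let $\Gamma=\Psi(U_\gamma)-\Psi(U)$. The function $\Psi$ is strongly concave on the bounded feasible set, and $\langle H(U_\gamma-U)\rangle\le0$. Therefore
$$c\|U_\gamma-U\|^2\le\Gamma\le\langle(I+U^{-1})(U_\gamma-U)\rangle\le\langle G(U_\gamma-U)\rangle .$$
It follows that $\Gamma\le K\|G\|^2$, while (3.3) gives $\|G\|^2\le-K\Gamma'$. Hence $\Gamma$ and $\|U-U_\gamma\|$ are at most $Ke^{-ct}$. The same bound holds for $\int_t^{t_1}\|G\|^2ds$. Summing over unit intervals, we obtain $\int_0^{t_1}\|G\|\,ds\le K$.

Taking the trace in (3.2) and using $\langle S\rangle=\tau(r+\langle U\rangle)$, we find
$$(\log\langle S\rangle)'=-\frac{2\omega\gamma}{r+\langle U\rangle}=-\nu(\omega)+O(e^{-ct}).$$
This proves the second assertion, and so $\int_0^tw\,ds=2\omega\lambda t+O(1)$. The third follows by integrating $2\omega H=w(I+U^{-1}-G)$ and using (2.4). ∎

**Remark 3.1.** Up to a change of time, $U$ follows the constrained gradient flow of $\Psi$ in the Bures–Wasserstein metric [4]. This structure comes from greediness. All selected rows carry the same residual level, so the last term in (3.1) is a multiple of $H$.

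We now state the main result.

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\omega=\alpha/(1-\beta)$, and let $X^{(k)}$ be generated by PmRGRK or NmRGRK. Put $t_k=2\theta k\log p/n$, and let $x^{(k)}\in\mathcal P$ be the empirical distribution of $i_0,\dots,i_{k-1}$. There is a constant $K_*$, depending only on the data and $\omega$, with the following property. For every fixed $T$, w.h.p., for all $k\ge1$ with $t_k\le T$,*
$$K_*^{-1}e^{-\nu(\omega)t_k}\le\frac{\|X^{(k)}-X^*\|_F^2}{\|X^*\|_F^2}\le K_*e^{-\nu(\omega)t_k},\qquad\|H(x^{(k)})-H(x^*)\|\le\frac{K_*}{t_k}.$$
*The same two-sided bound holds for $\|R^{(k)}\|_F^2/\|R^{(0)}\|_F^2$.*

*Proof.* Put $\Lambda=2\log p$ and $k_T=\lfloor Tn/(\theta\Lambda)\rfloor$, so that $k_T\le n$ for large $n$. In this proof $c$ and $K$ may also depend on $T$, $\theta$ and $\beta$. All $o(\cdot)$ bounds are deterministic and uniform in the indices.

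Split $Z_k$, $E_k$ and vectors $g\in\mathbb R^n$ into blocks $Z_{k,l}$, $E_{k,l}$ and $g_l$ according to $\Sigma$. Define
$$S_k=\operatorname{diag}\big(Z_{k,l}Z_{k,l}^T/n_l\big)_{l},\qquad\phi_k=\phi(S_k),\qquad L_k=\Theta_k/\phi_k,\qquad h_k=L_k/n .$$
We will show that $S_k$ follows (3.1) with time step $h_k$, and that $L_k\sim\theta\Lambda$.

To follow the $j$th column of the residual, put $\xi_j(k)=(Z_{k,l}g_{j,l}/\sqrt{n_l})_l\in\mathbb R^{rq}$. Define $\hat\xi_j(k)$ in the same way from $E_k$, and write $|\xi|_k^2=\xi^TS_k^{-1}\xi$. With $\bar u_i=(\sqrt{\pi_l\mu_l}\,u_i)_l$, we have
$$u_i^TE_kb_j=\sqrt n\,\bar u_i^T\hat\xi_j(k),\qquad\bar u_i^TS_k\bar u_i=\langle P_iS_k\rangle,\tag{3.4}$$
and (2.1) gives
$$\hat\xi_j(k)=\xi_j(k)-\varsigma\sum_{s<k}\beta^{k-s}\big(\xi_j(s+1)-\xi_j(s)\big).\tag{3.5}$$

**Step 1: properties of $B$.** Let $\mathcal G$ be the set of $g$ with $|\,\|g_l\|^2/n_l-1|\le n^{-1/3}$ for all $l$. Then $\mathcal N(\mathcal G^c)\le Ke^{-cn^{1/3}}$. On $\mathcal G$ the vector $b=\Sigma^{1/2}g$ satisfies $|\,\|b\|^2/n-1|\le n^{-1/3}$.

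By standard Gaussian bounds [14] and a union bound, the following hold w.h.p. All $g_j$ lie in $\mathcal G$, the singular values of $B$ lie in $[\frac12\sqrt{p\min_l\mu_l},\,2\sqrt{p\max_l\mu_l}]$, and
$$|g_{j,l}^Tg_{j',l}|\le2\sqrt{n_l\Lambda}\qquad(j\ne j',\ l\in[q]).\tag{3.6}$$

Let $\mathcal F$ consist of the Boolean combinations of at most $7q$ polynomial inequalities of degree at most two in $g$. Such inequalities form a class of VC dimension at most $(n+1)^2$. By Sauer's lemma, we may take $\log s\le Kn^2\Lambda$ in Lemma 3.1. Hence, w.h.p.,
$$|\mathcal N_p(F)-\mathcal N(F)|\le n^3\big(\sqrt{\mathcal N(F)/p}+1/p\big)\qquad(F\in\mathcal F).\tag{3.7}$$
We fix a matrix $B$ with all these properties. We also have $\|S_0-I\|\le n^{-1/3}$ w.h.p.

**Step 2: a stopping index.** Given $E_k$ and a row $i$, define $\sigma_i\ge0$ and a unit vector $v$ by
$$\Sigma^{1/2}E_k^Tu_i=\sqrt n\,\sigma_iv .$$
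For $g\in\mathbb R^n$ put $z=v^Tg$, and write $g_l=z_lv_l+g_l^\perp$ with $g_l^\perp\perp v_l$. The loss of the pair $(i,g)$ is $n\sigma_i^2z^2/\|b\|^2$.

Let $\epsilon=(\log n/\Lambda)^{1/4}$. Then $\epsilon\to0$ and $\epsilon^2\Lambda/\log n\to\infty$. Call step $k$ *typical* if $j_k$ has not been used before and $(i,g)=(i_k,g_{j_k})$ satisfies, for all $l$,
$$\begin{gathered}\sigma_i^2\ge(1-\epsilon)\max_{i'}\sigma_{i'}^2,\qquad\sigma_i^2z^2\le(1+\epsilon)\Theta_k,\\|z_l-z|\le\epsilon\sqrt\Lambda,\qquad\|Z_{k,l}(g_l-zv_l)\|\le\epsilon\sqrt{n\Lambda}.\end{gathered}\tag{3.8}$$

By Lemma 3.2, there is $\delta>0$ such that, up to time $T$, all solutions of (3.1) stay in one compact subset of the interior of
$$\mathcal K=\{S\in\mathcal S:\ \delta I\preceq S\preceq\delta^{-1}I,\ \ S\succeq\tfrac\omega2\phi(S)I\}.$$
Put $\theta'=(1+\theta)/2<1$. Let $k_*$ be the first $k$ such that $k=k_T$, or step $k-1$ was not typical, or one of the following fails:
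$$S_k\in\mathcal K,\qquad\theta\Lambda/2\le L_k\le\theta'\Lambda,\qquad\max_j|\xi_j(k)|_k^2\le2\Lambda.\tag{3.9}$$

For $k<k_*$ we have $\|D^{(k)}\|_F^2\le\Theta_k/\theta\le K\Lambda$, and $\|\hat\xi_j(k)\|\le K\sqrt\Lambda$ by (3.5). In particular, one step changes $S_k$ by $o(1)$. Hence, for $k\le k_*$,
$$\|E_k-Z_k\|_F\le K\sqrt\Lambda,\qquad cI\preceq S_k\preceq KI,\qquad\sigma_i^2=\langle P_iS_k\rangle+o(1),\qquad\|v_l\|\ge c .$$

**Step 3: the law of the selected pair.** Let $k<k_*$ and condition on the past. The pair $(i_k,g_{j_k})$ has law $\mathbb P_k\propto f_i(g)\,\mathcal N_p(dg)$, where
$$f_i(g)=\|a_i\|^2\sigma_i^2z^2\,\mathbf 1\{n\sigma_i^2z^2\ge\Theta_k\|b\|^2,\ g\in\mathcal G\}.$$
We compare it with $\mathbb Q\propto f_i(g)\,\mathcal N(dg)$ and with $\bar{\mathbb Q}\propto\bar f_i(g)\,\mathcal N(dg)$, where
$$\bar f_i(g)=\|a_i\|^2\sigma_i^2z^2\,\mathbf 1\{\sigma_i^2z^2\ge(1-n^{-1/3})\Theta_k\}\ge f_i(g).$$
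Under $\bar{\mathbb Q}$, given $(i,z)$, the vector $g-zv$ is standard Gaussian on $v^\perp$. We need three facts.

*(a) The law $\mathbb Q$ is invariant under $g^\perp\mapsto-g^\perp$.* Indeed, this orthogonal map preserves $z$ and every $\|g_l\|$.

*(b) We have $\mathbb Q\le(1+o(1))\bar{\mathbb Q}$, also conditionally on $i$.* As $s\to\infty$,
$$\psi(s):=\int z^2\mathbf 1\{z^2\ge s\}\,d\mathcal N\sim\sqrt{2s/\pi}\,e^{-s/2}.$$
The value $s=\Theta_k/\sigma_i^2$ is of order $\Lambda$, and $\Lambda n^{-1/3}\to0$. So multiplying $s$ by $1\pm n^{-1/3}$ changes $\psi(s)$ by a factor $1+o(1)$. The contribution of $\mathcal G^c$ is at most $Ke^{-cn^{1/3}}=o(\psi(s))$. Hence $\int f_i\,d\mathcal N\sim\int\bar f_i\,d\mathcal N$ for each $i$, which proves (b).

*(c) Let $\Xi(i,g)\in[0,2]$ have superlevel sets that, for each $i$, are Boolean combinations of at most $3q$ quadratic inequalities. Then $|\mathbb E_{\mathbb P_k}\Xi-\mathbb E_{\mathbb Q}\Xi|\le p^{-c}$.*

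To prove this, let $J=\sum_i\int f_i\,d\mathcal N$. The row with the largest $\sigma_i$ shows that $J\ge p^{-\theta'-o(1)}$. On the support of $f_i$ we have $1\le f_i\le Kn$, so this support has measure at most $J$. Apply (3.7) to the sets $\{f_i>s\}\cap\{\Xi>s'\}\in\mathcal F$ and integrate over $s,s'>0$. This gives
$$\Big|\int f_i\,\Xi\,d(\mathcal N_p-\mathcal N)\Big|\le Kn^4\big(\sqrt{J/p}+1/p\big)\le Jp^{-c}.$$
The case $\Xi=1$ controls the normalization, and (c) follows.

Under $\bar{\mathbb Q}$, the first two conditions in (3.8) fail with probability at most $Ke^{-c\epsilon\Lambda}$, by the formula for $\psi$. The last two fail with probability at most $Ke^{-c\epsilon^2\Lambda}$, by Gaussian tail bounds. Under $\mathbb P_k$, each single column has probability at most $Kn/(pJ)\le p^{-c}$. By (b) and (c), step $k$ is typical with conditional probability at least $1-n^{-2}$. So w.h.p. all steps $k<k_*$ are typical.

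**Step 4: the effect of a typical step.** Let $k<k_*$, and write $u,\bar u,P,\sigma,g$ for the selected quantities. Then
$$Z_{k+1,l}=Z_{k,l}-\eta\sqrt{\mu_l}\,ug_l^T,\qquad\eta=\frac{\omega\sqrt n\,\sigma z}{\|b\|^2}.\tag{3.10}$$
By (3.8) and membership in $\Delta_k$, we have $\sigma^2\sim\phi_k$, $z^2\sim L_k$ and $\eta^2\sim\omega^2\phi_kh_k$. Since $v_l=\sqrt{\mu_l}\,E_{k,l}^Tu/(\sqrt n\,\sigma)$, the last condition in (3.8) gives
$$\xi_{j_k}(k)=\frac z\sigma S_k\bar u+o(\sqrt\Lambda),\qquad\xi_{j_k}(k+1)=\frac z\sigma(S_k-\omega\phi_kI)\bar u+o(\sqrt\Lambda),\tag{3.11}$$
where the second relation follows from the first and (3.10). Expanding $Z_{k+1,l}Z_{k+1,l}^T$ and using the first relation, we obtain
$$S_{k+1}=S_k+h_k\big[-\omega(PS_k+S_kP)+\omega^2\phi_kP+o(1)\big],\qquad\langle PS_k\rangle=\phi_k+o(1).\tag{3.12}$$

For any column $j$, define
$$y_{j,l}=g_{j,l}^Tg_l^\perp/\sqrt{n_l},\qquad N_j(k)=\eta\,\big(\sqrt{\mu_l}\,y_{j,l}\,u\big)_l .$$
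Let $j\ne j_k$. Insert $g_l=z_lv_l+g_l^\perp$ into (3.10), and use $v_l^Tg_{j,l}=\sqrt{\pi_l\mu_l}\,u^T\hat\xi_{j,l}(k)/\sigma$. This gives
$$\xi_j(k+1)=\xi_j(k)-\omega h_kP\hat\xi_j(k)-N_j(k)+o(h_k\sqrt\Lambda).\tag{3.13}$$
By (3.6) we also have $|y_{j,l}|\le3\sqrt\Lambda$ and $\|\xi_j(k+1)-\xi_j(k)\|\le K\Lambda/\sqrt n=o(1)$.

Consequently, (3.5) shows that $\hat\xi_j(k)-\xi_j(k)$ is $o(1)$, apart from one term of size $K\beta^{k-s}\sqrt\Lambda$ if $j=j_s$ for some $s<k$. Since $\sum_{k<k_*}h_k\le K$, we may replace $\hat\xi_j$ by $\xi_j$ in (3.13). The errors then sum to $o(\sqrt\Lambda)$.

Define
$$\Phi_0=I,\qquad\Phi_{k+1}=(I-\omega h_kP_{i_k})\Phi_k,\qquad V_k=I+\sum_{s<k}\omega^2\phi_sh_s\,\Phi_{s+1}^{-1}P_{i_s}\Phi_{s+1}^{-T}.$$
For $k\le k_*$ these matrices and their inverses are bounded, and $V_k$ is nondecreasing. Summing (3.12) gives
$$S_k=\Phi_kV_k\Phi_k^T+o(1).\tag{3.14}$$

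**Step 5: a martingale bound.** Let $\widetilde N_j(k)=N_j(k)$ if $\sigma^2z^2\le(1+\epsilon)\Theta_k$ and $\max_l|y_{j,l}|\le3\sqrt\Lambda$. Otherwise let $\widetilde N_j(k)=0$. As long as all steps are typical, $\widetilde N_j(k)=N_j(k)$ for $j\ne j_k$. Put
$$M_j(k)=\xi_j(0)-\sum_{s<k}\Phi_{s+1}^{-1}\widetilde N_j(s).$$
Fix $e\in\mathbb Z^{rq}$ with $\|e\|\le\Lambda$. For $k<k_*$ let
$$Y=-e^T\Phi_{k+1}^{-1}\widetilde N_j(k),\qquad d=e^T(V_{k+1}-V_k)e .$$
Given the past, $\Phi_{k+1}$ and $d$ depend only on $i_k$. The variable $Y$ is odd in $g^\perp$, and $|Y|\le K\Lambda^2/\sqrt n=o(1)$.

On the support of $\mathbb Q$, we have $\eta^2\le(1+o(1))\omega^2\phi_kh_k$ whenever $Y\ne0$. Under $\bar{\mathbb Q}$, given $i$, the $y_{j,l}$ are independent centered Gaussian variables with variances at most $1+n^{-1/3}$. By (b), therefore, $\mathbb E_{\mathbb Q}[Y^2\mid i]\le(1+o(1))d$. By (a),
$$\mathbb E_{\mathbb Q}[\exp Y\mid i]=\mathbb E_{\mathbb Q}[\cosh Y\mid i]\le\exp\big((1+\epsilon')d/2\big)$$
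for a deterministic sequence $\epsilon'\to0$, which we take to be at least $n^{-1/3}$.

Apart from the truncation, $Y$ is a ratio of two quadratic forms in $g$. So (c) applies and gives
$$\mathbb E_{\mathbb P_k}\exp\big(Y-(1+\epsilon')d/2\big)\le1+p^{-c}.$$
Given $B$, the vector $\xi_j(0)$ is centered Gaussian with covariance at most $(1+\epsilon')I$. Hence the process
$$\exp\big(e^TM_j(k)-(1+\epsilon')e^TV_ke/2\big),$$
stopped at $k_*$, has expectation at most $2$.

There are $p$ columns and at most $n^K$ pairs $(k,e)$. By Markov's inequality, w.h.p.,
$$e^TM_j(k)-\tfrac12(1+\epsilon')e^TV_ke\le\tfrac12\Lambda+K\log n\qquad\text{for all }j,\ e,\ k\le k_* .$$
Taking for $e$ the signed coordinate vectors times $\lceil\sqrt\Lambda\rceil$ shows that $\|M_j(k)\|\le K\sqrt\Lambda$. Taking next the integer point nearest to $V_k^{-1}M_j(k)$ gives
$$M_j(k)^TV_k^{-1}M_j(k)\le(1+o(1))\Lambda.\tag{3.15}$$

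We apply the same argument to the column $j_s$, starting at time $s+1$. Now the union bound runs only over $(s,k,e)$, so the term $\Lambda/2$ is absent. With $\|e\|=\lceil\sqrt{\log n}\rceil$ we get, w.h.p.,
$$\|M_{j_s}(k)-M_{j_s}(s+1)\|\le K\sqrt{\log n}=o(\sqrt\Lambda)\qquad(s<k\le k_*).\tag{3.16}$$

**Step 6: the largest loss.** From now on we work on the intersection of the events above. We claim that
$$|\xi_j(k)|_k^2\le(1+o(1))\Lambda,\qquad|\hat\xi_j(k)|_k^2\le(1+o(1))\Lambda\qquad(j\in[p],\ k\le k_*).\tag{3.17}$$

If $j$ has not been selected before step $k$, both vectors equal $\Phi_kM_j(k)+o(\sqrt\Lambda)$ by Step 4. The claim then follows from (3.14) and (3.15).

Suppose that $j=j_s$ with $s<k$. Since $S_s\succeq\frac\omega2\phi_sI$, every eigenvalue $\kappa$ of $S_s$ satisfies $|\kappa-\omega\phi_s|\le\kappa$. Hence
$$(S_s-\omega\phi_sI)S_s^{-1}(S_s-\omega\phi_sI)\preceq S_s .$$
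By (3.11), every $\xi$ on the segment from $\xi_j(s)$ to $\xi_j(s+1)$ therefore satisfies $|\xi|_{s+1}^2\le L_s+o(\Lambda)\le\Lambda$.

By (3.13) and (3.16), we have $\xi_j(k)=\Phi_k\Phi_{s+1}^{-1}\xi_j(s+1)+o(\sqrt\Lambda)$. Moreover,
$$\beta^{k-s}\|\Phi_k\Phi_{s+1}^{-1}-I\|\le K(k-s)\beta^{k-s}\Lambda/n=o(1).$$
So (3.5) gives $\hat\xi_j(k)=\Phi_k\Phi_{s+1}^{-1}\xi+o(\sqrt\Lambda)$ for a point $\xi$ of that segment. Finally, (3.14) and $V_k\succeq V_{s+1}$ imply $|\Phi_k\Phi_{s+1}^{-1}\xi|_k^2\le|\xi|_{s+1}^2+o(\Lambda)$ on the segment. This proves (3.17).

By (3.4), (3.17) and the Cauchy–Schwarz inequality, $\max_{i,j}W^{(k)}_{i,j}\le(1+o(1))\phi_k\Lambda$. For the reverse inequality, take the row with the largest $\sigma_i$. The half-space $\{z\ge\sqrt{(1-\epsilon)\Lambda}\}$ has measure at least $c\,p^{\epsilon-1}/\sqrt\Lambda$, which is much larger than $n^6/p$. By (3.7) it contains some $g_j$. Thus $\max_{i,j}W_{i,j}^{(k)}\sim\phi_k\Lambda$.

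The second term of $\Theta_k$ is at most $\|E_k\|_F^2\|B\|^2/\|B\|_F^2\le K$. Therefore
$$L_k=(1+o(1))\,\theta\Lambda\qquad(k\le k_*).\tag{3.18}$$
So the last two conditions in (3.9) hold at $k_*$. It follows that either $k_*=k_T$ or $S_{k_*}\notin\mathcal K$.

**Step 7: passage to the limit.** Take any sequence of outcomes in these events, with $n\to\infty$. On $[0,t_{k_*}]$, interpolate the $S_k$ linearly at the times $t_k$, and let $x(t)$ be the $i_k$th vertex of $\mathcal P$ on $[t_k,t_{k+1})$. By (3.12) and (3.18), the interpolants are uniformly Lipschitz.

Every subsequence has a further subsequence along which $t_{k_*}$ converges, the interpolants converge uniformly, and $x(\cdot)$ converges weak-$*$ in $L^\infty$. The relations (3.12) are linear in $P$, so their integrated forms pass to the limit. The limit is therefore a solution of (3.1). It stays in the interior of $\mathcal K$, and hence $k_*=k_T$ for large $n$.

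Thus the bounds of Lemma 3.2 hold, up to $o(1)$, for $S_k$ and $t_kH(x^{(k)})$, uniformly in $k\le k_T$. Their constants do not depend on $T$. Since $\|E_k\|_F^2/n=\langle S_k\rangle+o(1)$, the bounds on the error and on the design follow. By Step 1, $\|AE_kB\|_F^2$ is comparable to $p\|E_k\|_F^2$, with constants that depend only on the data. This gives the bound on the residual. ∎

We now compare the methods. Let $\mathrm{IT}(\varepsilon)$ be the first $k$ with $\|R^{(k)}\|_F\le\varepsilon\|R^{(0)}\|_F$, and put
$$\mathrm{SU}(\omega)=\nu(\omega)/\nu(1),\qquad\zeta=r\nu(1).$$

**Theorem 3.2.** *Let Assumption 2.1 hold.*

*(i) There is $K$, depending only on the data and $\omega$, such that for each fixed $\varepsilon\in(0,1)$, w.h.p.,*
$$\Big|\frac{\theta\log p}{n}\,\mathrm{IT}(\varepsilon)-\frac{\log(1/\varepsilon)}{\nu(\omega)}\Big|\le K .$$
*Hence the iteration count of ME-RGRK, divided by that of PmRGRK or NmRGRK, tends in probability to $\mathrm{SU}(\omega)$ as $n\to\infty$ and then $\varepsilon\to0$.*

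*(ii) For $\omega<1$ we have $\mathrm{SU}(\omega)<1$. For $1<\omega<2$,*
$$\frac{\omega}{1+\zeta\,\frac{\omega-1}{2-\omega}}\le\mathrm{SU}(\omega)\le\omega.\tag{3.19}$$

*(iii) If $\chi=1$, then $\mathrm{SU}(\omega)=\omega(2-\omega)\le1$. If $\chi<1$, then $\zeta<\min\{1,2\chi\}$, and $\mathrm{SU}(\omega)>1$ whenever $1<\omega<2-\zeta$.*

*(iv) For all $0<\omega<2$ we have $\nu(\omega)<4\rho_*$. The choice $\alpha=1$, $\beta=(1-\sqrt\chi)/2$ gives*
$$\nu(\omega)\ge\frac{4\rho_*}{(1+\sqrt\chi)^2},\qquad\mathrm{SU}(\omega)>\frac2{(1+\sqrt\chi)^2}.$$

*Proof.* Part (i) follows from Theorem 3.1 with any $T>\log(K_*/\varepsilon^2)/\nu(\omega)$.

We next show that $\zeta\le1$. For $\gamma=1$ the matrix $I$ is feasible in (2.3). Since $\log U\preceq U-I$,
$$r=\Psi(I)\le\Psi(U_1)\le2\langle U_1\rangle-r .$$
Thus $\zeta=2r/(r+\langle U_1\rangle)\le1$. Equality forces $U_1=I$, and then $\chi=1$ by (2.4). Also $\zeta<2\chi$ by (2.6).

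For (ii), note that $\mathrm{SU}(\omega)=\omega\lambda(\gamma)/\lambda(1)$ and $1/\gamma-1=2(\omega-1)/(2-\omega)$. If $\omega>1$, multiplying (2.7) with $\gamma'=1$ by $\lambda(1)$ gives (3.19). If $\omega<1$, then (2.7) for the pair $1<\gamma$ gives
$$\frac{\lambda(1)}{\lambda(\gamma)}\ge1-\zeta\,\frac{1-\omega}{2-\omega}\ge\frac1{2-\omega}.$$
Hence $\mathrm{SU}(\omega)\le\omega(2-\omega)<1$.

For (iii), suppose first that $\chi=1$. Then $H(x)=I/r$ for some $x\in\mathcal P$, so $U=\gamma I$ satisfies the optimality conditions of (2.3). This gives $\nu(\omega)=\omega(2-\omega)/r$. If $\chi<1$, the bounds on $\zeta$ were shown above, and the left-hand side of (3.19) exceeds one for $1<\omega<2-\zeta$.

For (iv), inequality (2.6) gives $\nu(\omega)<2\omega\rho_*$ and
$$\frac{2\rho_*}{\nu(\omega)}\le\frac1\omega+\frac\chi{2-\omega}.$$
The stated parameters have $\omega=2/(1+\sqrt\chi)$, where the right-hand side equals $(1+\sqrt\chi)^2/2$. The bound on $\mathrm{SU}$ follows from $\nu(1)<2\rho_*$. ∎

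**Remark 3.2.** A relaxed projection lowers the squared error by $\omega(2-\omega)W_{i,j}$, which is largest at $\omega=1$. So an estimate based on this identity and a fixed lower bound for the loss cannot show a gain. The gain comes from the change in the shape of the error. In the limit, $\phi(S)/\langle S\rangle$ tends to $2\lambda/(2-\omega)$, so on ill-conditioned problems a larger $\omega$ leaves larger losses for the later steps to remove.

**Remark 3.3.** For fixed data, parameters, $T$ and failure probability, a polynomial width suffices. That is, there is $s$ such that the conclusion of Theorem 3.1 holds whenever $n\ge s$ and $n^s\le p\le\exp(n^{1/5})$. Otherwise the exceptions would form a sequence that contradicts the theorem.

## 4. Examples

This section evaluates the rate function in two cases. No simulations are reported.

**Example 4.1.** Let $m=r=1$, so that (1.1) is an ordinary linear system with $p$ Gaussian equations. By (2.4), $\nu(\omega)$ is the unique root in $(0,2\omega\min_l\mu_l)$ of
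$$\sum_l\pi_l\,\frac{\omega^2\mu_l^2}{2\omega\mu_l-\nu}=1 .$$
This is the equation for the Malthusian exponent of stochastic gradient descent in [9]. In this case greedy selection only multiplies the exponent per step by $2\theta\log p$.

**Example 4.2.** Let $\Sigma=I$, and let $A$ have two rows at an angle $\vartheta\in(0,\pi/2]$. By symmetry, $x^*=(\frac12,\frac12)$, and $H(x^*)$ has the eigenvalues $(1\pm\cos\vartheta)/2$. With $s=\frac12\sin^2\vartheta$, relation (2.4) shows that $\lambda$ is the smaller root of $(1+\gamma)\lambda^2-(\gamma+s)\lambda+\gamma s/2=0$. Hence
$$\nu(\omega)=\frac{\omega^2}2\Big(\gamma+s-\sqrt{\gamma^2\cos^2\vartheta+s^2}\Big),\qquad\nu(1)=s .$$
Table 4.1 evaluates this formula for the two parameter pairs recommended in [16].

**Table 4.1.** The speed-up $\mathrm{SU}(\omega)$ in Example 4.2.

| $(\alpha,\beta)$ | $\omega$ | $\vartheta=90^\circ$ | $60^\circ$ | $30^\circ$ | $10^\circ$ | $\vartheta\to0$ |
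|---|---|---|---|---|---|---|
| $(0.9,\,0.3)$ | $9/7$ | 0.92 | 1.02 | 1.21 | 1.28 | 1.29 |
| $(0.8,\,0.5)$ | $8/5$ | 0.64 | 0.78 | 1.28 | 1.56 | 1.60 |

In [16] the first pair is used for PmRGRK and the second for NmRGRK, and NmRGRK is found to be faster. In our model, such a difference in rate is due entirely to the different values of $\omega$. The tests in [16] lie outside Assumption 2.1, however. Their iteration ratios on synthetic data, roughly $1.4$–$1.6$ and $1.7$–$2.1$, are larger than $\omega$, and our theorems do not predict these numbers.

## 5. Conclusions

For a fixed matrix $A$, a very wide Gaussian matrix $B$ and a Gaussian solution, we have determined the exact convergence rate of the ME-RGRK, PmRGRK and NmRGRK methods with fixed parameters $0<\theta<1$ and $0<\alpha<2(1-\beta)$. The normalized error covariance climbs a log-determinant objective, and the row frequencies approach the dual optimal design. In this setting the rate formula decides when momentum helps, measures the gain, and gives an explicit parameter choice that is optimal up to the factor $(1+\sqrt\chi)^2$.

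Two extensions are not settled by this work.

(1) The proof keeps $A$ fixed and takes $B$ so wide that no column is used twice. When $m$, $r$, $n$ and $p$ are all comparable, columns are reused. The data of [16] suggest that the gain from momentum is then larger.

(2) The proof does not cover $\theta=1$, step-sizes $\alpha\ge2(1-\beta)$, or parameters that vary with $k$ or $n$. In particular, the limit $2$ on the speed-up is not claimed for such choices.
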